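\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rb}{\mathrm{b}}
\newcommand{\cu}{c^*_{\mathrm{u}}}

\begin{document}
\title{A Short Proof of the Time Complexity of\\ Two-Phase Heteroscedastic Track-and-Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beam alignment can be treated as best arm identification in a Gaussian bandit whose variances are proportional to its means. For this problem, Wei, Zhong and Tan proposed {\em Two-Phase Heteroscedastic Track-and-Stop} (2PHT\&S), and their main theorem is a closed-form asymptotic bound on its expected time complexity. We give a short, self-contained argument that yields the exact asymptotic complexity. The theorem needs a correction: its constants can be negative, and they are computed with the two arguments of the Kullback--Leibler divergence interchanged. When the algorithm uses the order in which the constants are computed, we prove the bound whenever they are positive, with smaller constants and without the original noise assumption. When it uses the other order, or the formulas exactly as printed, we show that the bound is false, and the same argument gives the correct value.
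\end{abstract}

\section{Introduction}
A millimeter-wave transmitter has to find a good beam before it can send data, and each time slot spent on this beam alignment (BA) is lost to transmission. Wei {\em et al.}~\cite{WZT} modeled BA as pure exploration in a multi-armed bandit with risk $\delta$. Their algorithm, 2PHT\&S, runs a tracking procedure first on groups of beams and then on the beams of two adjacent groups. Their main result \cite[Theorem~2]{WZT} bounds the expected number of time steps as $\delta\to0$.

Its proof follows the analysis of Track-and-Stop by Garivier and Kaufmann~\cite{GK}. The optimal sampling weights are described through inverse functions and a scalar equation. A tracking lemma, which goes back to Antos {\em et al.}~\cite{AGS}, is imported from~\cite{GK}. A separate good event is estimated for each time horizon, and a second imported lemma inverts the stopping threshold.

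Other routes are known for related algorithms. The closest to ours is that of Lattimore and Szepesv\'ari~\cite[Ch.~33]{LS}, who treated unit-variance Gaussian arms through several integrable random times and left the integrability to an exercise. Qin {\em et al.}~\cite{QKR} used such times for top-two sampling, and Agrawal {\em et al.}~\cite{ARR} for sequential tests. Hu {\em et al.}~\cite{HZH} and Yagouti {\em et al.}~\cite{YDK} controlled adaptive allocations by looking at the last time an arm was undersampled. We borrow both devices. Degenne and Koolen~\cite{DK} obtained continuity properties of the optimal weights by topological arguments, as we also do. Their optimality theorem for Track-and-Stop, like the finite-confidence analysis of Poiani {\em et al.}~\cite{PBC}, concerns the tracking of cumulative weights, whereas 2PHT\&S tracks the current weights.

In this paper, we first show by a midpoint argument that the optimal weights are unique, so that they never have to be computed. Second, we control exploration, tracking and stopping with one explicit random time that does not depend on $\delta$. This also handles the random choice of beams for the second phase, with no bound on the error probability. Third, we read the closed form off one derivative. The proof quotes no result from the bandit literature. Finally, we give counterexamples to \cite[Theorem~2]{WZT} in its printed form, which is why we prove a corrected statement.

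Section~II fixes the model and recalls the claimed bound. Section~III describes the algorithm and gives our theorem, whose three lemmas are proved in Appendices~A--C. Section~IV and Appendix~D contain the counterexamples and are not needed for the proof. Section~V concludes.

\section{Problem Formulation}
\subsection{System Model}
A base station with $N$ antennas and transmit power $p$ has a codebook of $K$ beams. Probing a beam $\mathbf f$ over the channel $\mathbf h$ returns an independent reward with law $\mathcal N(a,2\sigma^2a)$, where $a=p|\mathbf h^{\mathrm H}\mathbf f|^2$. The beams, or {\em base arms}, are split into $G\ge2$ consecutive groups of size $J=2\lceil K/N\rceil-1$. Each group can be probed as one {\em super arm}, whose reward has a law of the same form. We call the union of two adjacent groups a {\em window}.

\subsection{Problem Setup}
We identify an instance with $I\ge2$ arms with its vector of means $\mu$. Let $\mathcal V$ be the set of positive vectors with a unique largest entry, and let $\mathcal W_I$ be the probability simplex. In formulas, the arms are labeled so that $\mu_1>\mu_2\ge\dots\ge\mu_I$. As in~\cite{WZT}, the instances on which the search can be run belong to $\mathcal V$. These are the instance $\rs$ of super arms and the instances given by the windows (see also Section~\ref{sec:ties}).

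The Kullback--Leibler divergence from $\mathcal N(a,2\sigma^2a)$ to $\mathcal N(q,2\sigma^2q)$ is
\[
D(a,q)=\frac12\ln\frac qa+\frac a{2q}-\frac12+\frac{(q-a)^2}{4\sigma^2q}.
\]
Both orders of its arguments occur in~\cite{WZT}. The {\em forward} order $d_\rF(a,q)=D(a,q)$ appears in the definitions \cite[(4), (9)]{WZT}. The {\em reverse} order $d_\rR(a,q)=D(q,a)$ is the one minimized in \cite[Appendix~C]{WZT}, from which the explicit weights and the constants of the theorem are derived. We treat both at once and write $d$ for either. We have
\begin{equation}\label{eq:der}
\partial_qd_\rF(a,q)=\frac{q-a}{2q^2}\Big(1+\frac{q+a}{2\sigma^2}\Big),\qquad
\partial_qd_\rR(a,q)=\frac{q-a}{2a}\Big(\frac1q+\frac1{\sigma^2}\Big),
\end{equation}
so $\partial_qd(a,q)$ has the sign of $q-a$. For $\mu\in\mathcal V$ and $w\in[0,\infty)^I$, define
\begin{equation}\label{eq:g}
g_i(\mu,w)=\min_{q>0}\big\{w_1d(\mu_1,q)+w_id(\mu_i,q)\big\},\qquad
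z_d(\mu,w)=\min_{i\ne1}g_i(\mu,w),
\end{equation}
and
\begin{equation}\label{eq:c}
c_d(\mu)^{-1}=\max_{w\in\mathcal W_I}z_d(\mu,w).
\end{equation}
We write $z_\rF,c_\rF$ and $z_\rR,c_\rR$ for the two cases. By \eqref{eq:der}, the minimum over $q$ is attained in $[\mu_i,\mu_1]$. Hence $z_d$ is jointly continuous, and it is positive exactly when all the weights are. As a minimum of linear functions, it is concave and homogeneous of degree one in $w$.

The function $z_d$ is the usual infimum of $\sum_kw_kd(\mu_k,\lambda_k)$ over the alternatives $\lambda\in\mathcal V$ whose best arm is not arm~1. Indeed, if $\lambda_i>\lambda_1$, move both of these entries to the point of $[\mu_i,\mu_1]$ nearest to $\lambda_1$, and reset every other $\lambda_k$ to $\mu_k$. This does not increase the sum, and every vector of the resulting form is a limit of alternatives.

\subsection{The Claimed Bound on the Time Complexity}
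Put
\begin{equation}\label{eq:Phi}
\Phi(a,b)=\frac a2\ln\frac{2a}{a+b}+\frac b2\ln\frac{2b}{a+b}+\frac{(a-b)^2}{8\sigma^2},\qquad
\cu(\mu)=\frac{\sum_i\mu_i}{\Phi(\mu_1,\mu_2)-\frac12(\mu_1+\mu_2)}.
\end{equation}
Let $\rb$ be the window formed by the best super arm and its better neighbor. In this notation, \cite[Theorem~2]{WZT} asserts that the total number $\tau$ of time steps of 2PHT\&S satisfies
\begin{equation}\label{eq:claim}
\limsup_{\delta\to0}\frac{\E[\tau]}{\ln(1/\delta)}\le\cu(\rs)+\cu(\rb),
\end{equation}
under the standing noise assumption
\begin{equation}\label{eq:noise}
\sigma^2>\max_k\frac{(\mu_1-\mu_k)^2}{4\mu_k-2\mu_1+2\mu_k\ln(\mu_1/\mu_k)}.
\end{equation}
Our proof does not use \eqref{eq:noise}.

\section{The Algorithm 2PHT\&S and Its Analysis}
\subsection{2PHT\&S}
The subroutine HT\&S is specified by a weight map $w(\cdot)$ with values in $\mathcal W_I$ and a statistic $z(\cdot,\cdot)$. It begins by pulling each arm once. Let $T_i(t)$ and $\hat\mu_i(t)$ be the number of samples and the empirical mean of arm $i$ after $t$ further rounds, so that $\sum_iT_i(t)=t+I$.
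\begin{itemize}
\item {\em Sampling rule.} If $\min_iT_i(t-1)\le\gamma(t)$, round $t$ is {\em forced} and a least sampled arm is pulled. Otherwise the arm pulled maximizes the score $t\,w_i(\hat\mu(t-1))-T_i(t-1)$. Both $\gamma(t)=\sqrt t$ and $\gamma(t)=(\sqrt t-I/2)^+$ appear in~\cite{WZT}. We only use $\sqrt t-I\le\gamma(t)\le\sqrt t$.
\item {\em Stopping rule.} With $Z(t)=t\,z(\hat\mu(t),T(t)/t)$ and a fixed $\alpha>0$, the subroutine stops after round
\[
\tau_\delta=\min\{t\ge1:Z(t)\ge\ln(\alpha t/\delta)\}.
\]
\end{itemize}
HT\&S {\em with divergence $d$} takes $z=z_d$ and lets $w(\mu)$ be the maximizer in \eqref{eq:c}. These are undefined when $\hat\mu(t)\notin\mathcal V$, for example when an empirical mean is negative. There we allow any measurable choice of weights and of a finite statistic that does not depend on $\delta$.

Phase~I of 2PHT\&S runs HT\&S on the super arms. Phase~II runs it afresh on the window formed by the empirically best super arm and its empirically better neighbor. Each phase has risk parameter $\delta/2$, as in the proof in~\cite{WZT}. Any split $\delta_1+\delta_2=\delta$ with $\ln\delta_j\sim\ln\delta$ works in the same way.

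\subsection{Time Complexity Analysis of 2PHT\&S}
\begin{theorem}\label{thm}
For every $\sigma^2>0$ and either divergence $d$, 2PHT\&S satisfies
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\frac{\E[\tau]}{\ln(1/\delta)}=c_d(\rs)+c_d(\rb).
\end{equation}
For $d=d_\rR$, this limit is at most
\begin{equation}\label{eq:better}
\frac{\sum_i\mu^\rs_i}{\Phi(\mu^\rs_1,\mu^\rs_2)}+\frac{\sum_i\mu^\rb_i}{\Phi(\mu^\rb_1,\mu^\rb_2)},
\end{equation}
and so \eqref{eq:claim} holds whenever its two constants are positive. For $d=d_\rF$, the bound \eqref{eq:better} holds with the numerators replaced by $G\mu_1^\rs$ and $2J\mu_1^\rb$.

If the two neighbors of the best super arm are tied, let $\rb$ be the one of the two windows with the larger $c_d$. The same upper bounds then hold for the limit superior.
\end{theorem}

\begin{proof}
We use three lemmas, proved in Appendices~\ref{app:w}, \ref{app:stop} and~\ref{app:closed}.

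\begin{lemma}\label{lem:w}
The maximizer in \eqref{eq:c} is unique, has positive entries, and is continuous in $\mu\in\mathcal V$.
\end{lemma}

\begin{lemma}\label{lem:stop}
Run HT\&S on $\mu\in\mathcal V$. Suppose that $w$ is continuous at $\mu$, that $z$ is continuous at $(\mu,w(\mu))$, and that $\rho=z(\mu,w(\mu))>0$. Then, as $\delta\to0$, we have $\E[\tau_\delta]/\ln(1/\delta)\to1/\rho$, and $\hat\mu(\tau_\delta)\to\mu$ in probability.
\end{lemma}

\begin{lemma}\label{lem:closed}
For $\mu\in\mathcal V$, we have $c_\rR(\mu)\le\sum_i\mu_i/\Phi(\mu_1,\mu_2)$ and $c_\rF(\mu)\le I\mu_1/\Phi(\mu_1,\mu_2)$.
\end{lemma}

Let $U_\delta$ be the window chosen by Phase~I, and let a superscript indicate the instance on which HT\&S is run. Since Phase~II uses fresh rewards,
\[
\E[\tau]=G+2J+\E\big[\tau^\rs_{\delta/2}\big]+\sum_{\text{windows }u}\Prob(U_\delta=u)\,\E\big[\tau^u_{\delta/2}\big].
\]
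By Lemma~\ref{lem:w}, Lemma~\ref{lem:stop} applies to each of these finitely many instances, with $1/\rho=c_d$. Its second conclusion, applied to $\rs$, gives $\Prob(U_\delta=\rb)\to1$. Dividing by $\ln(1/\delta)$ proves \eqref{eq:limit}. If the neighbors are tied, $U_\delta$ is one of the two corresponding windows with probability tending to one, which gives the upper bound. Lemma~\ref{lem:closed} supplies the closed forms. Finally, \eqref{eq:Phi} shows that $\sum_i\mu_i/\Phi(\mu_1,\mu_2)<\cu(\mu)$ whenever $\cu(\mu)>0$.
\end{proof}

Table~\ref{tab} summarizes the result. Its last row refers to the explicit formulas of~\cite{WZT}, which mix the two orders. Appendix~\ref{app:lit} shows that the same proof gives their exact limit. For each of these versions, therefore, \eqref{eq:claim} is reduced to a comparison of two deterministic numbers.

\begin{table}[h]
\caption{Contribution of one phase to the time complexity}\label{tab}
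\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Version} & Exact constant & Closed-form bound & \eqref{eq:claim} with positive constants\\ \hline
Reverse order & $c_\rR(\mu)$ & $\sum_i\mu_i/\Phi(\mu_1,\mu_2)$ & holds\\ \hline
Forward order & $c_\rF(\mu)$ & $I\mu_1/\Phi(\mu_1,\mu_2)$ & can fail\\ \hline
Formulas as printed & $1/z(\mu,w(\mu))$ & -- & can fail\\ \hline
\end{tabular}
\end{table}

\section{Counterexamples}\label{sec:ex}
This section shows that the qualifications in Theorem~\ref{thm} are needed. Take $K=N$ and half-wavelength antenna spacing. Then $J=1$ and the codebook $\mathbf f_1,\dots,\mathbf f_K$ of~\cite{WZT} is orthonormal, so the channel $\mathbf h=\sum_k\sqrt{\mu_k/p}\,\mathbf f_k$ realizes any positive means. We use one strong beam and $K-1$ weak ones:
\begin{equation}\label{eq:ex}
\mu_1=1000,\qquad \mu_2,\dots,\mu_K\in[1,2]\ \text{ distinct}.
\end{equation}
The ratio in \eqref{eq:noise} is zero for $k=1$ and negative for $k>1$. Thus \eqref{eq:noise} holds for every $\sigma^2>0$.

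\subsection{The Constants Can Be Negative}
For $a>b$, the two logarithmic terms of $\Phi(a,b)$ have a sum between $0$ and $\frac a2\ln2$. If $\sigma^2\ge\mu_1$, then $\Phi(\mu_1,\mu_2)\le(\frac12\ln2+\frac18)\mu_1<\frac12\mu_1$, and so $\cu(\mu)<0$. For \eqref{eq:ex} with $\sigma^2=1000$, the right side of \eqref{eq:claim} is therefore negative, and no algorithm satisfies it.

Requiring positive denominators in \eqref{eq:noise} does not help. By $\ln x\le x-1$, the denominator for $k=2$ is at most $2\mu_2$. Any instance meeting this stronger requirement thus has $(\mu_1-\mu_2)^2/(8\sigma^2)<\mu_2/4$, and again $\cu(\mu)<0$.

\subsection{The Order of the Divergence Matters}
Take \eqref{eq:ex} with $\sigma^2=1$. For both $\rs$ and $\rb$, the denominator of $\cu$ is at least $998^2/8-501>123999$. Both constants are positive, and
\begin{equation}\label{eq:small}
\cu(\rs)+\cu(\rb)\le\frac{2K+2000}{123999}.
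\end{equation}
Every $w\in\mathcal W_K$ has $w_i\le1/(K-1)$ for some $i\ne1$. Choosing $q=1000$ in \eqref{eq:g} and using $D(\mu_i,1000)<253$ gives $c_\rF(\rs)\ge(K-1)/253$. For $K=8$ this exceeds $0.027$, while \eqref{eq:small} is below $0.017$. By \eqref{eq:limit}, the forward version violates \eqref{eq:claim}.

This example also limits the use of the reverse version. An algorithm that identifies the best arm with error probability at most $\delta$ on all of $\mathcal V$ needs at least $c_\rF(\mu)\ln(1/(4\delta))$ samples in expectation \cite[Theorem~33.5]{LS}. Here $c_\rR(\rs)<c_\rF(\rs)$, so HT\&S with $d_\rR$ does not have this guarantee for small $\delta$, and no algorithm with the guarantee satisfies \eqref{eq:claim} on this instance. Theorem~\ref{thm}, like \cite[Theorem~2]{WZT}, is a statement about time complexity only.

\subsection{Every Window Needs a Unique Best Arm}\label{sec:ties}
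Suppose instead that some window has two best arms. Phase~I selects this window with positive probability, because the first rewards can put the super arms in any order and make $Z(1)$ arbitrarily large. In that window, take $q$ in \eqref{eq:g} to be the tied mean. The law of the iterated logarithm gives $Z(t)=O(\ln\ln t)$, so $\sup_t\{Z(t)-\ln(\alpha t)\}$ is finite almost surely. Hence $\Prob(\tau=\infty)>0$ for small $\delta$.

\section{Conclusion}
The asymptotic time complexity of 2PHT\&S follows from the uniqueness of the optimal weights and from one integrable random time. The closed form of~\cite{WZT} holds, with its negative term removed, for the order of the divergence in which it was computed. For the other order it holds once the sum of the means is also replaced by the number of arms times the largest mean.

\appendices
\section{Proof of Lemma~\ref{lem:w}}\label{app:w}
\begin{proof}
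The maximum $V$ in \eqref{eq:c} is positive, so every maximizer $w$ has positive entries. Moreover, $g_i(\mu,w)=V$ for all $i\ne1$. Otherwise we could lower $w_i$ slightly without lowering $z_d$, and rescaling to total mass one would give a value above $V$.

Let $w$ and $w'$ be maximizers. By concavity, so is their midpoint. Fix $i\ne1$, and let $q$ attain the minimum defining $g_i$ at the midpoint. The numbers
\[
w_1d(\mu_1,q)+w_id(\mu_i,q)\qquad\text{and}\qquad w'_1d(\mu_1,q)+w'_id(\mu_i,q)
\]
are at least $V$ and have average $V$. Both therefore equal $V$, so $q$ is a minimizer for $w$ and for $w'$. It follows that $(w_1,w_i)$ and $(w_1',w_i')$ are both orthogonal to $(\partial_qd(\mu_1,q),\partial_qd(\mu_i,q))$. This vector is nonzero by \eqref{eq:der}, since $\mu_1\ne\mu_i$. Hence $w_i/w_1=w'_i/w'_1$ for every $i$, and $w=w'$.

If $\mu^{(n)}\to\mu$, every limit point of $w(\mu^{(n)})$ maximizes $z_d(\mu,\cdot)$, by the continuity of $z_d$. It therefore equals $w(\mu)$. Since $\mathcal W_I$ is compact, $w(\mu^{(n)})\to w(\mu)$.
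\end{proof}

\section{Proof of Lemma~\ref{lem:stop}}\label{app:stop}
\begin{proof}
Draw an infinite sequence of rewards for each arm in advance, and let the sampling rule run forever. This process does not depend on $\delta$, and $\tau_\delta$ is the first time that $Y(t)=Z(t)-\ln(\alpha t)$ reaches $\ell=\ln(1/\delta)$.

Write $w^*=w(\mu)$ and fix $\epsilon\in(0,\rho)$. Choose $\eta>0$ and then $\xi>0$ so small that, in the maximum norm,
\begin{equation}\label{eq:cont}
\|m-\mu\|\le\xi,\quad \|v-w^*\|\le2I\eta\quad\Longrightarrow\quad\|w(m)-w^*\|\le\eta,\quad |z(m,v)-\rho|\le\epsilon/2.
\end{equation}
Let $n_0$ be the least positive integer such that, for every arm $i$ and every $n\ge n_0$, the average of the first $n$ rewards of arm $i$ is within $\xi$ of $\mu_i$. The Gaussian tail bound gives $\Prob(n_0>n)\le2I\sum_{k\ge n}e^{-k\xi^2/(4\sigma^2\mu_1)}$. Hence the random time
\[
t_0=(n_0+I)^2+In_0
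\]
has finite expectation.

{\em 1) Exploration.} After round $(n_0+I)^2$ we have $\gamma(t)\ge n_0$. From then on, as long as some arm has fewer than $n_0$ samples, such an arm is pulled. This can happen at most $In_0$ times. Thus $\|\hat\mu(t)-\mu\|\le\xi$ for all $t\ge t_0$.

{\em 2) Tracking.} In each round the $I$ scores sum to $1-I$, so the largest exceeds $-1$. Suppose that arm $i$ is pulled in round $r$. If $r\le t_0$, then $T_i(r)\le t_0+1$. If the round is forced, then $T_i(r)\le\sqrt r+1$. In the remaining case, the score of arm $i$ exceeds $-1$, and \eqref{eq:cont} gives $T_i(r)\le r(w_i^*+\eta)+2$. Applying this to the last pull of arm $i$ up to round $t$, if there is one, we obtain
\[
T_i(t)\le t(w_i^*+\eta)+\sqrt t+t_0+2\qquad\text{for all }t.
\]
So there is a deterministic $C\ge1$ such that $T_i(t)/t-w_i^*\le2\eta$ for all $i$ and all $t\ge Ct_0$. These $I$ differences have a positive sum, so each is also at least $-2I\eta$. Enlarge $C$ so that $|\ln(\alpha t)|\le\epsilon t/2$ for $t\ge C$. Then \eqref{eq:cont} yields
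\begin{equation}\label{eq:lin}
(\rho-\epsilon)t\le Y(t)\le(\rho+\epsilon)t\qquad\text{for all }t\ge Ct_0.
\end{equation}

{\em 3) Stopping.} The left inequality in \eqref{eq:lin} gives
\[
\tau_\delta\le Ct_0+\frac{\ell}{\rho-\epsilon}+1,
\]
so $\limsup_{\delta\to0}\E[\tau_\delta]/\ell\le1/(\rho-\epsilon)$. Each $Y(t)$ is finite, so $\tau_\delta\to\infty$ almost surely as $\delta\to0$. Once $\tau_\delta\ge Ct_0$, we have $\|\hat\mu(\tau_\delta)-\mu\|\le\xi$ and $\ell\le Y(\tau_\delta)\le(\rho+\epsilon)\tau_\delta$. Fatou's lemma gives $\liminf_{\delta\to0}\E[\tau_\delta]/\ell\ge1/(\rho+\epsilon)$. Both claims follow, because $\epsilon$ and $\xi$ can be taken arbitrarily small.
\end{proof}

\section{Proof of Lemma~\ref{lem:closed}}\label{app:closed}
\begin{proof}
Let $B(a,q)=a\,d_\rR(a,q)$. By \eqref{eq:der}, the derivative of $B(a,q)+B(b,q)$ in $q$ has the sign of $2q-a-b$. The minimum is therefore attained at $q=(a+b)/2$, where the value is $\Phi(a,b)$. For $b<a$,
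\[
\partial_b\Phi(a,b)=\frac12\ln\frac{2b}{a+b}-\frac{a-b}{4\sigma^2}<0.
\]
Hence $B(\mu_1,q)+B(\mu_i,q)\ge\Phi(\mu_1,\mu_2)>0$ for all $i\ne1$ and $q>0$. The weights $w_i=\mu_i/\sum_k\mu_k$, which are also those used in~\cite{WZT}, now give the bound on $c_\rR$. Next, compare
\[
B(a,q)=\int_a^q\frac{u-a}{2u}\,\mathrm du+\frac{(q-a)^2}{4\sigma^2},\qquad
d_\rF(a,q)=\int_a^q\frac{u-a}{2u^2}\,\mathrm du+\frac{(q-a)^2}{4\sigma^2q}.
\]
Term by term, $d_\rF(a,q)\ge B(a,q)/\mu_1$ for $a,q\in(0,\mu_1]$. The weights $w_i=1/I$ give the bound on $c_\rF$.
\end{proof}

\section{The Formulas as Printed}\label{app:lit}
The three lines of \cite[(9)]{WZT} are presented as equal, but they define three statistics. Let
\[
q_i=\frac{w_1+w_i}{w_1/\mu_1+w_i/\mu_i},\qquad H_i(\mu,w)=w_1D(\mu_1,q_i)+w_iD(\mu_i,q_i).
\]
By \eqref{eq:der}, $q_i$ is the minimizer in \eqref{eq:g} for the reverse order, while $H_i$ evaluates the forward objective there. With the first line read as in \cite[Appendix~A]{WZT}, the three statistics are
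\[
z_\rF\ \le\ \min_{i\ne1}H_i\ \le\ H_2.
\]
There are also three descriptions of the weights. The problem \cite[(4)]{WZT} is \eqref{eq:c} with $d_\rF$, and the problem solved in \cite[Appendix~C]{WZT} is \eqref{eq:c} with $d_\rR$. The formula \cite[(12)]{WZT} is the stationarity condition for \eqref{eq:c} with $d_\rR$ and with $\sigma^2$ replaced by $\sigma^2/(\mu_1+\mu_i)$ in $g_i$. We take it to denote the maximizer of that problem.

\begin{proposition}
For each of these nine pairs $(w,z)$, the limit \eqref{eq:limit} holds with $c_d(\mu)$ replaced by $1/\rho(\mu)$, where $\rho(\mu)=z(\mu,w(\mu))$. For each pair, \eqref{eq:claim} fails on an instance that satisfies \eqref{eq:noise} and has positive constants.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:w} treats each $g_i$ separately, so it covers all three weight maps. By uniqueness, arms with equal means receive equal weights. Each statistic is therefore continuous at $(\mu,w(\mu))$, even if the second best arm is not unique, and $\rho$ is continuous and positive on $\mathcal V$. The proof of \eqref{eq:limit} now applies unchanged.

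Let $\sigma^2=1$ and $\mu=(1000,1,\dots,1)$, with $K$ entries. The weights are proportional to $(1,x_K,\dots,x_K)$. Here $x_K$ maximizes $f(x)/(x+\frac1{K-1})$, where $f(x)$ is the relevant $g_2$ at $(w_1,w_2)=(1,x)$. For positive weights the minimizer in \eqref{eq:g} differs from $\mu_1$, so $g_2$ is strictly increasing in $w_1$. By homogeneity, $f(x)/x$ is strictly decreasing.

Fix $y>0$. On $x\ge y$ the objective is at most $f(y)/y$, whereas its value at $y/2$ tends to a larger number as $K\to\infty$. Hence $x_K\to0$. It follows that $q_2=1000-O(x_K)$ and $D(1000,q_2)=O(x_K^2)$. For large $K$,
\[
\rho(\mu)\le H_2=w_2\Big(\frac{D(1000,q_2)}{x_K}+D(1,q_2)\Big)\le\frac{D(1,1000)+o(1)}{K-1}<\frac{253}{K-1}.
\]
By continuity, $1/\rho(\rs)>(K-1)/253$ also holds for a nearby instance of the form \eqref{eq:ex}. For $K\ge8$ this exceeds \eqref{eq:small}.
\end{proof}

\end{document}
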